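# Approximating Nash Equilibria via a Loss Without Spurious Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct, for every normal-form game, a loss on the strategy space whose local minima are all approximate Nash equilibria and whose gradient can be computed, or estimated without bias, in polynomial time. More generally, we prove that finding a stationary point from gradients alone is PPAD-complete, although the same problem lies in PPAD ∩ PLS once function values are available. We complement these results with an unconditional lower bound: no loss that the players can evaluate with modest communication has such a landscape.

## 1 Introduction

Gemp, Marris and Piliouras (2024) proposed to compute Nash equilibria the way one trains a neural network: write down a loss, estimate its gradient without bias, and run stochastic gradient descent (SGD). The global minima of their loss are approximate equilibria. However, SGD only promises a stationary point, so their global guarantees come from bandit search instead. Their experiments suggest that critical points of high exploitability tend to be saddles. If some loss had this property in every game, local optimization would suffice.

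Complexity theory appears to forbid such a loss. Computing a Nash equilibrium is PPAD-complete (Daskalakis et al., 2009; Chen et al., 2009). Finding a point where gradient descent stops is complete for CLS = PPAD ∩ PLS (Fearnley et al., 2022), which is believed to be smaller. An efficiently computable loss without spurious minima would put PPAD inside PLS, however slowly descent converged on it.

That argument needs to compare *values* of the loss to high precision. SGD never does so, and unbiased estimation does not supply such precision. We therefore ask:

**Can a loss with tractable gradients have only approximate Nash equilibria as its local minima?**

**Our results.** It can, in every game, and its values must then be hard to compute. We prove the following.

- **A loss without spurious minima (Theorem 1).** Apart from one strict saddle at a known location, every stationary point of the loss is an $\epsilon$-Nash equilibrium. Every exact equilibrium has a local minimum nearby. The gradient has an unbiased estimator using polynomially many payoff queries, and SGD reaches $\epsilon$-equilibria from almost every start (Theorem 4).
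- **Gradient descent without function values is PPAD-complete (Theorem 2).** With polynomially many extra parameters, even the last saddle disappears. Computing a Nash equilibrium and finding a stationary point from gradients are therefore polynomial-time equivalent.
- **Losses that the players can evaluate have traps (Theorem 3).** This holds with no complexity assumption, up to doubly exponential precision, and for every exploitability threshold below $1/2$. It covers sums of per-player terms, such as the loss of Gemp et al., including overparameterized ones.

These results concern landscapes and do not give a faster solver. Our losses have exponentially fine features, and descent on them sweeps through exponentially many candidates. Exponential cost is unavoidable in the query model (Rubinstein, 2016). The difficulty is to make such a sweep the gradient of a single-valued function while keeping that gradient easy to compute.

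## 2 Preliminaries

A game has $n\ge2$ players, each with $m\ge 2$ actions, and payoffs $u_k:[m]^n\to[0,1]$. For a mixed profile $x$, the vector $\nabla^k(x)\in[0,1]^m$ lists the expected payoffs of player $k$'s actions. The exploitability is
$$\operatorname{expl}(x)=\max_k\Big(\max_a\nabla^k_a(x)-\langle x_k,\nabla^k(x)\rangle\Big),$$
and $x$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if $\operatorname{expl}(x)\le\epsilon$. With unit weights, the loss of Gemp et al. is $\mathcal L^\tau(x)=\sum_k\|\Pi(\nabla^k(x)-\tau\ln x_k)\|^2$, where $\Pi$ subtracts the mean of a vector.

We identify the interior of the strategy space with $\mathbb R^d$, $d=n(m-1)$, through logits: $x_k(z)=\operatorname{softmax}(z_k,0)$. We use two elementary bounds throughout:
$$\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\le\|a-a'\|_\infty,\qquad |u_k(x)-u_k(x')|\le\tfrac12\sum_l\|x_l-x_l'\|_1.\tag{1}$$

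A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. A *$\delta$-minimum* of $\Phi$ is a point with $\|\nabla\Phi\|\le\delta$ and $\nabla^2\Phi\succeq-\delta I$.

A *path system* is a finite directed graph with in- and out-degrees at most one and a distinguished source $j_0$. The *charge* $c_j$ of a vertex is its in-degree minus its out-degree. Thus $c_{j_0}=-1$, and vertices of charge $+1$ are *sinks*. Counting edges gives
$$\sum_{j\ne j_0}c_j=1.\tag{2}$$
The problem End-of-Line, which defines PPAD, asks for a vertex $j\neq j_0$ of nonzero charge, given successor and predecessor circuits.

Finally, $H$ is the $C^3$ step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and has $H'(t)=140t^3(1-t)^3$ in between. It satisfies $H'\le35/16$, and $H(t)\ge t^4$ on $[0,1]$. The odd function $w(t)=2H(\frac{t+1}2)-1$ satisfies $|w(t)|\ge\min(|t|,1)$.

## 3 Related Work

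Exploitability, NashConv and $\mathcal L^\tau$ all aggregate terms that each player computes from her own payoffs. Table 1 compares them with our losses.

| Loss | Players can evaluate it | Obstacle to descent |
|---|---|---|
| Exploitability, NashConv, $\mathcal L^\tau$ | yes | traps (Theorem 3) |
| $\Phi$ (Theorem 1) | gradient only | one strict saddle |
| $\Psi$ (Theorem 2, extra parameters) | gradient only, given the whole game | none |

*Table 1: Losses for Nash equilibria and what stops descent on them.*

Hart and Mas-Colell (2003) and Milionis et al. (2023) prove impossibility theorems for deterministic game dynamics. Stochastic search procedures such as regret testing do reach approximate equilibria (Foster and Young, 2006), but they are not gradient methods. Biggar et al. (2026) conjecture that efficiently computable dynamics cannot converge to Nash equilibria unless P = PPAD. Our dynamics on the strategy space reach approximate equilibria and exclude a null set of starts, and we make no claim about that conjecture.

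Integrating an efficiently computable function can be #P-hard (Friedman, 1984), so gradients need not reveal values. To our knowledge, it was not known that this gap changes the complexity of optimization. The new ingredient is the planar construction of Section 4.3. Theorem 2 combines it with the min-max construction of Bernasconi and Castiglioni (2026).

Theorem 3 applies the lifting theorem of Garg et al. (2020) through Razborov's (1995) view of local search as communication. Göös et al. (2019) study the resulting communication analogues of PPAD and PLS. Our passage from paths to games follows the approach of Hirsch et al. (1989) and Babichenko and Rubinstein (2017), with the majority groups of Chen et al. (2017).

## 4 Nash Equilibrium as Local Optimization

We first turn a game into a path system. Subsection 4.2 is a warm-up that builds a loss on a circle, Subsection 4.3 extends it to the plane, and Subsection 4.5 carries it to the strategy space. All proofs are deferred to the appendix.

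### 4.1 Equilibria as Sinks

Fix a rational $\epsilon\in(0,1)$ and set
$$D=nm,\qquad\tau=\frac{\epsilon}{32nm},\qquad K=\Big\lceil\frac{32n}{\tau\epsilon}\Big\rceil,\qquad\mathcal G=\{0,\tfrac1K,\dots,1\}^D.$$
For $y\in[0,1]^D$, let $x^y_k=\operatorname{softmax}(y_k/\tau)$ and $F(y)=(\nabla^k(x^y))_k$. Fixed points of $F$ are the logit equilibria, that is, the zeros of $\mathcal L^\tau$. Call a table $\hat F:\mathcal G\to[0,1]^D$ *accurate* if it is everywhere within $\epsilon/16$ of $F$.

**Lemma 1.** *There are an integer $M_0=2^{\operatorname{poly}(n,m,\log(1/\epsilon))}$, a vertex $v_0$, and a polynomial-time map $y:\{0,\dots,M_0-1\}\to\mathcal G$, all independent of the game, with the following properties. Every table $\hat F$ determines a path system on $\{0,\dots,M_0-1\}$ with source $v_0$. The edges at a vertex can be found in polynomial time from polynomially many values of $\hat F$. Moreover:*

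1. *If $\hat F$ is accurate, then $x^{y(v)}$ is an $\epsilon/2$-NE for every sink $v$.*
2. *For every Nash equilibrium $x^*$ there is a vertex $v$ with $\max_k\|x_k^{y(v)}-x^*_k\|_1\le\epsilon/(8n)$ that never has an outgoing edge and is a sink whenever $\hat F$ is accurate.*

### 4.2 A Loss on the Circle

Take any path system on $\{0,\dots,M-1\}$ and let $R=M+4$. For an angle $\theta\in[0,2\pi)$, define
$$h_j(\theta)=\begin{cases}H\big(5(R\sin\theta-j)-2\big)&\theta\le\pi/2,\\1&\theta>\pi/2.\end{cases}$$
Thus $h_j$ climbs from $0$ to $1$ on the arc where $R\sin\theta\in[j+0.4,j+0.6]$, and these arcs are disjoint. Consider
$$g(\theta)=-\frac\theta{2\pi}+\sum_{j\ne j_0}c_jh_j(\theta).\tag{3}$$
By (2), $g$ returns to its initial value after a full turn, so it is a $C^3$ function on the circle. It decreases everywhere except at sinks. Its value involves exponentially many charges, but its derivative involves at most one.

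### 4.3 Filling the Disk

The strategy space has no hole, so we must extend $g$ across the disk. Multiplying $g$ by a radial cutoff does not work, because the radial derivative would contain the value of $g$. Instead we switch on the edges one at a time, each at its own radius.

Write $p=\rho(\sin\theta,\cos\theta)\in\mathbb R^2$. Let $W(0)=0$ and $W'(\rho)=4w(\rho)w(\rho-R)$, and define
$$\phi(p)=W(\rho)+H(\rho-1)\Big(h_{j_0}(\theta)-\frac\theta{2\pi}\Big)+\sum_{i\to j}H(\rho-2-i)\big(h_j(\theta)-h_i(\theta)\big).\tag{4}$$
For $\rho\ge M+2$, the sum over edges collapses and $\phi=W(\rho)+g(\theta)$. The radial derivative involves only the edge leaving $\lfloor\rho\rfloor-2$. The angular derivative involves only the edges at $\lfloor R\sin\theta\rfloor$. Hence **the gradient of $\phi$ at any point depends on at most three edges.**

The landscape of $\phi$ also survives averaging.

**Lemma 2.** *Let $\bar\phi$ be the expectation of (4) over any distribution of path systems with the same $M$ and $j_0$.*

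1. *$\bar\phi$ is coercive and $C^3$, and its derivatives of orders one to three are bounded by $\operatorname{poly}(R)$. It equals $W(\rho)$ for $\rho\le1$.*
2. *If $\|\nabla\bar\phi(p)\|\le1/(20R)$ and $\rho>1$, then $|\rho-R|\le1/20$ and $p_1\in[j+\frac14,j+\frac34]$ for a vertex $j$ that is a sink with probability greater than $1/(200R)$.*
3. *If $\mathbb E c_j\ge1/2$, then $\bar\phi$ has a local minimum with $\rho=R$ and $p_1\in[j+\frac14,j+\frac34]$.*

### 4.4 Unbiased Estimation

When the game is given explicitly, we compute an accurate $\hat F$ deterministically. We call this the *exact* version.

In the *sampled* version, a seed $\omega$ consists of $T$ independent uniform points of $[0,1]^n$. At a grid point $y$, inverse transform sampling turns the seed into $T$ independent plays of $x^y$. We let $\hat F_\omega(y)$ be the average payoff of each action against these plays. This is a minibatch of the "sample others" estimator of Gemp et al.

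Identity (2) holds for every seed, accurate or not. Each seed therefore defines a loss, and we take the expectation of these losses as our objective. The gradient for a single seed is then an unbiased estimate of its gradient.

### 4.5 Back to the Strategy Space

It remains to bend the plane so that the arc of each vertex passes near the profile it names. Let $\zeta(v)\in[-1/\tau,1/\tau]^d$ be the logits of $x^{y(v)}$, and let $\eta=\epsilon/(4n)$. Renumber vertex $v$ as
$$j(v)=v+M_0\big\lfloor(\zeta_1(v)+1/\tau)/\eta\big\rfloor.$$
Take $M=M_0(\lfloor2/(\tau\eta)\rfloor+1)$, and leave unused numbers isolated.

For each integer $j$, let $Q_j\in\mathbb R^{d-1}$ consist of coordinates $2,\dots,d$ of $\zeta(j\bmod M_0)$. Interpolate these vectors by
$$Q(s)=Q_j+H\big(2(s-j)-\tfrac32\big)(Q_{j+1}-Q_j)\qquad\text{for }s\in[j+\tfrac12,j+\tfrac32],$$
so that $Q=Q_j$ on $[j+\frac14,j+\frac34]$. Define coordinates $(p,q)\in\mathbb R^2\times\mathbb R^{d-2}$ by
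$$p_1=\frac{M_0(z_1+1/\tau)}\eta,\qquad\Big(\frac{p_2}R,\,q\Big)=\frac{(z_2,\dots,z_d)-Q(p_1)}\eta.\tag{5}$$
This is a diffeomorphism of $\mathbb R^d$ that does not depend on the game. Our loss is
$$\Phi(z)=\bar\phi(p)+\sqrt{1+\|q\|^2}.\tag{6}$$
We write $z^\circ$ for the point with $(p,q)=0$.

## 5 Analysis

We now describe the landscape of $\Phi$, remove its saddle, and show that its values cannot be easy to compute.

**Theorem 1 (No Spurious Minima).** *There is $\delta=2^{-\operatorname{poly}(n,m,\log(1/\epsilon))}$ such that, in every game, both versions of $\Phi$ have the following properties.*

1. *Every stationary point other than $z^\circ$ is an $\epsilon$-NE, and $z^\circ$ is a nondegenerate strict saddle. Every $\delta$-minimum is an $\epsilon$-NE.*
2. *For every Nash equilibrium $x^*$ there is a local minimum $z$ with $\max_k\|x_k(z)-x^*_k\|_1\le\epsilon$.*
3. *$\Phi$ is coercive and $C^3$, with derivatives of orders one to three bounded by $1/\delta$.*

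*In the exact version, $\nabla\Phi(z)$ can be computed to any precision in time polynomial in the sizes of the game and of $z$, in $\log(1/\epsilon)$, and in the number of bits requested. In the sampled version, it has an unbiased estimator using $\operatorname{poly}(n,m,1/\epsilon)$ payoff queries and elementary real operations.*

The loss itself also has an unbiased estimator, obtained by sampling the gradient at a uniform point of the segment from $z^\circ$ to $z$.

Next, let Gradient-Stationarity be the following promise problem. The input consists of a box, numbers $L$ and $\delta$ in binary, and a polynomial-time procedure that evaluates a vector field $V$ to any requested precision. The promise is that $V$ is $L$-Lipschitz and is the gradient of some function. The task is to find $z$ in the box with $\|z-\operatorname{Proj}(z-V(z))\|\le\delta$. When the function is supplied too, this is the CLS-complete problem of Fearnley et al. (2022).

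**Theorem 2 (Gradients Without Values).** *Gradient-Stationarity lies in PPAD and is PPAD-hard.*

Finding an $\epsilon$-NE is in PPAD. So every explicit game has a loss in polynomially many parameters, with polynomial-time gradient, such that *every* stationary point decodes in polynomial time to an $\epsilon$-NE.

In both theorems, polynomial-time access to values would imply PPAD $\subseteq$ PLS. For losses that the players assemble from their own payoffs, no complexity assumption is needed.

**Definition 1 (Uncoupled Descent Scheme).** A scheme of cost $B$ has at most $2^B$ states, each labelled with a fixed mixed profile. In a game $u$, state $s$ has a potential $\Phi_u(s)$ and a successor $s^+_u$. For each $s$, both are determined by the transcript of a deterministic broadcast protocol of at most $B$ bits in which player $k$ knows only $u_k$. Local computation is unrestricted.

**Theorem 3 (Uncoupled Losses Have Traps).** *Fix $\epsilon<1/2$ and let $n$ be large. For every uncoupled descent scheme of cost $B\le2^{n^{1/3}}$ on $n$-player, two-action games, there are a game $u$ and a state $s$ such that $\Phi_u(s^+_u)\ge\Phi_u(s)$ and the profile of $s$ is not an $\epsilon$-NE.*

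The threshold $1/2$ is optimal, because uniform play is a $1/2$-NE of every two-action game.

**Corollary 1.** *Fix $\epsilon<1/2$, let $n$ be large, and let $n\le B\le2^{n^{1/4}}$. Consider a loss $\Phi_u(z)=\sum_k\ell_k(z,u_k)$ for two-action games, with at most $B$ parameters and any fixed map from parameters to profiles. Suppose that, for some $\varrho\le2^B$ and every game:*

- *each $\ell_k$ and its first three derivatives are bounded by $2^B$ on the ball of radius $\varrho+1$;*
- *$\Phi_u(z)\ge\Phi_u(0)+1$ whenever $\|z\|\ge\varrho$.*

*Then some game has a $2^{-B}$-minimum that is not an $\epsilon$-NE.*

The corollary applies to $\mathcal L^\tau$ in logit coordinates, and it rules out any repair that keeps the loss a sum over players within these bounds.

## 6 Algorithms

Write $\Phi_\omega$ for the loss (6) built from a single seed. Let $L=\operatorname{poly}(R)$ be a common Lipschitz constant of the gradients $\nabla\Phi_\omega$. We run plain SGD with independent seeds:
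$$z_{t+1}=z_t-\gamma_t\nabla\Phi_{\omega_t}(z_t).$$

**Theorem 4 (Global Convergence of SGD).** *Suppose $0<\gamma_t<1/L$, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. In every game and for almost every $z_0$, with probability one $x(z_t)$ is an $\epsilon$-NE for all sufficiently large $t$.*

Unlike the bandit guarantees of Gemp et al., this requires no isolation or curvature assumption on the equilibria. The algorithm stores only its current profile.

## 7 Conclusion

Approximate Nash equilibria can be made the only local minima of a loss with tractable gradients. The complexity barrier applies to losses whose values can be computed, so optimization from gradients is more expressive than that barrier suggests. Two questions remain open. Can the saddle of Theorem 1 be removed without adding parameters? And which natural classes of games admit such a loss with polynomial conditioning?

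# Appendix

## A The Loss and Its Landscape

### A.1 Proof of Lemma 1

We use the standard oriented path-following form of Sperner's lemma on a cube (Kuhn, 1960; Papadimitriou, 1994; Etessami and Yannakakis, 2010).

> Let $\lambda:\mathcal G\to\{0,\dots,D\}$ satisfy $\lambda(y)\ne i$ when $y_i=0$, and $\lambda(y)\ne0$ when some $y_i=1$. Then $\lambda$ determines a path system whose vertices are names, of $\operatorname{poly}(D,\log K)$ bits, for simplices of Kuhn's triangulation. The names and the source do not depend on $\lambda$. The edges at a vertex are computable in polynomial time from $\lambda$. Every sink is a simplex of $\ell_\infty$-diameter $1/K$ that carries all $D+1$ labels.

Let $\lambda(y)$ be the least $i$ with $y_i>0$ and $\hat F_i(y)\le y_i$, or $0$ if there is none. The boundary conditions hold, and label $0$ implies $\hat F(y)\ge y$. Let $y(v)$ be the first vertex of the simplex $v$, or the origin if $v$ names no simplex.

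For each $y\in\mathcal G$, add two further vertices $y^-$ and $y^+$, both mapped to $y$. Substituting $\hat F(y)$ into the formula for exploitability, and computing to precision $\epsilon/16$, gives an estimate of $\operatorname{expl}(x^y)$. Its error is at most $3\epsilon/16$ when $\hat F$ is accurate. Add the edge $y^-\to y^+$ if the estimate is at most $5\epsilon/16$.

*Part 1.* If $y^+$ is a sink, then $\operatorname{expl}(x^y)\le\epsilon/2$ directly. Otherwise the sink is a fully labelled simplex $v$. For each $i$, it has one vertex where $F_i-y_i\ge-\epsilon/16$ and one where $F_i-y_i\le\epsilon/16$. By (1), $F-\mathrm{id}$ is $(n/\tau)$-Lipschitz in $\ell_\infty$, and $n/(K\tau)\le\epsilon/32$. Hence $\|F(y)-y\|_\infty\le\epsilon/8$ at $y=y(v)$. Since $\max_ay_{ka}-\langle x^y_k,y_k\rangle\le\tau\ln m$, we get
$$\operatorname{expl}(x^y)\le\tau\ln m+\epsilon/4\le\epsilon/2.$$

*Part 2.* Round the vector with entries $\max(0,1+\tau\ln x^*_{ka})$ to a point $y\in\mathcal G$. Before rounding, its softmax is proportional to $\max(x^*_{ka},e^{-1/\tau})$. Therefore
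$$\|x^y_k-x_k^*\|_1\le2me^{-1/\tau}+\frac1{K\tau}\le2m\tau+\frac1{K\tau}\le\frac\epsilon{8n}.$$
By (1), $\operatorname{expl}(x^y)\le\epsilon/8$. So $v=y^+$ is a sink whenever $\hat F$ is accurate, and it never has an outgoing edge. ∎

### A.2 Proof of Lemma 2

*Part 1.* Each $h_j$ vanishes just after $\theta=0$ and equals $1$ just before $2\pi$. Hence $h_j-h_i$ and $h_{j_0}-\theta/2\pi$ are $C^3$ on the circle. They are bounded by $1$, and their derivatives are bounded by $\operatorname{poly}(R)$. There are at most $M+1$ such terms in (4), and all are switched off for $\rho\le1$. On that disk, $W$ is a polynomial in $\rho^2$. Finally, $W'=4$ for $\rho\ge R+1$, which gives coercivity.

*Part 2.* The radial cutoffs in (4) rise on intervals with disjoint interiors. So for $1\le\rho\le R-1$, every path system has
$$\partial_\rho\phi\le-4+35/16<-1,$$
and the same holds for the expectation. Thus $\rho>R-1$. There $\bar\phi=W(\rho)+\bar g(\theta)$, where $\bar g$ is (3) with $\mathbb Ec_j$ in place of $c_j$.

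The radial derivative gives $4|w(\rho-R)|\le1/(20R)$, so $|\rho-R|\le1/20$. The angular derivative gives $|\bar g'(\theta)|\le\rho/(20R)\le0.06$. At most one $h_j'(\theta)$ is nonzero, so some $j\neq j_0$ satisfies
$$(\mathbb Ec_j)\,h_j'(\theta)\ge\frac1{2\pi}-0.06>0.09.$$
Since $0\le h'_j<11R$, we obtain $\Pr[j\text{ is a sink}]\ge\mathbb Ec_j>1/(200R)$. Also $R\sin\theta\in[j+0.4,j+0.6]$, and $p_1=\rho\sin\theta$ differs from it by at most $1/20$.

*Part 3.* Across the closed arc on which $h_j$ rises, $\bar g$ increases by at least $\frac12-\frac14$. Its derivative at the start of the arc is negative. So its minimum over the arc is attained in the interior. Together with $\rho=R$, this gives a local minimum of $\bar\phi$. ∎

### A.3 Proof of Theorem 1

In the sampled version, take
$$T=\big\lceil128\epsilon^{-2}\ln\big(400RD(K+1)^D\big)\big\rceil=\operatorname{poly}(n,m,1/\epsilon).$$
By Hoeffding's inequality and a union bound, $\hat F_\omega$ is inaccurate with probability at most $1/(200R)$. In the exact version this probability is zero.

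*Smoothness and cost.* The numbers $M_0$, $1/\tau$, $1/\eta$ and $d$ are at most $R$. So the chart (5) and its inverse have derivatives of orders one to three bounded by $\operatorname{poly}(R)$. Part 3 follows from Lemma 2, with $\delta=R^{-C}$ for a large absolute constant $C$.

A gradient of $\Phi_\omega$ needs two vectors $Q_j$ and three edges, so Lemma 1 gives the stated costs. There are finitely many path systems, so $\nabla\Phi=\mathbb E\nabla\Phi_\omega$.

*Decoding.* By (5) and the definition of $j(v)$,
$$p_1\in[j(v)+\tfrac14,j(v)+\tfrac34],\quad|p_2|\le2R,\quad\|q\|\le1\quad\Longrightarrow\quad\|z-\zeta(v)\|_\infty\le2\eta.\tag{7}$$
By (1), the exploitabilities of $x(z)$ and $x^{y(v)}$ then differ by at most $2n\eta=\epsilon/2$.

*Part 1.* Suppose $\|\nabla\Phi(z)\|\le\delta$. The gradient in the coordinates $(p,q)$ has norm at most $\operatorname{poly}(R)\delta\le1/(20R)$. In particular, $\|q\|\le1$.

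If $\rho>1$, Lemma 2 gives a vertex $j(v)$ that is a sink with probability greater than $1/(200R)$. It is therefore a sink for some accurate table. By Lemma 1 and (7), $x(z)$ is an $\epsilon$-NE.

If $\rho\le1$, then $\|\nabla\bar\phi\|=4w(\rho)\ge4\rho$, so the only exact stationary point in this region is $z^\circ$. Its Hessian in $(p,q)$ is $\operatorname{diag}(-\frac{35}4I_2,I_{d-2})$, which makes it a nondegenerate strict saddle.

At an approximate stationary point of this region we have $\rho\le1/(80R)$, and the radial second derivative is at most $-4$. By the chain rule, the Hessian in $z$ is the sum of two terms. The first is the pullback of the Hessian in $(p,q)$, which has an eigenvalue at most $-1/\operatorname{poly}(R)$. The second is linear in the gradient and has norm at most $\operatorname{poly}(R)\delta$. For large $C$, such a point is not a $\delta$-minimum.

*Part 2.* The vertex $v$ from Lemma 1(2) has expected charge at least $1/2$. Lemma 2(3), with $q=0$, gives a local minimum satisfying (7). There $\|x_k(z)-x_k^*\|_1\le\epsilon/(8n)+2\eta\le\epsilon$. ∎

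### A.4 Proof of Theorem 4

We use the following consequence of Bertsekas and Tsitsiklis (2000, Proposition 3). If a function is bounded below and has Lipschitz gradient, and the gradient noise is bounded and conditionally centered, then SGD with these step sizes satisfies $\nabla\Phi(z_t)\to0$ almost surely.

By Section A.3, the iterates eventually lie in the region $\rho\le1$ or the region $|\rho-R|\le1/20$. The steps tend to zero, so the iterates eventually stay in one of them. In the second region they are eventually $\epsilon$-NE, and in the first $z_t\to z^\circ$. It remains to exclude the first case, which we do in the spirit of Lee et al. (2016).

Near $z^\circ$, all $\Phi_\omega$ equal $\Phi$. Let $A=\nabla^2\Phi(z^\circ)$ and $N(\Delta)=-\Delta^\top A\Delta$. Suppose two trajectories stay in a small closed ball $U$ around $z^\circ$ from time $t_0$ on. Their difference obeys
$$\Delta_{t+1}=\big(I-\gamma_t(A+E_t)\big)\Delta_t,$$
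where $\|E_t\|$ can be made arbitrarily small by shrinking $U$. Since $A$ is invertible, for small $U$ and large $t_0$ there is $c>0$ with
$$N(\Delta_{t+1})\ge N(\Delta_t)+c\gamma_t\|\Delta_t\|^2.$$
If $N(\Delta_{t_0})>0$, then $N(\Delta_t)\to\infty$, because $\|\Delta\|^2\ge N(\Delta)/\|A\|$ and $\sum\gamma_t=\infty$. This is impossible inside $U$.

So the closed set of points that remain in $U$ from time $t_0$ on meets each line parallel to a negative eigenvector of $A$ at most once. It therefore has measure zero. For fixed seeds, each SGD step is a bi-Lipschitz bijection because $\gamma_tL<1$, so the corresponding starting points also form a null set. A union over $t_0$ and Fubini's theorem complete the proof. ∎

## B Removing the Last Saddle

A sum of independent copies of $\phi$ has one unwanted stationary point, where every copy sits at its center. We flatten the centers into plateaus. On a plateau, a copy can balance an outside force only at the edge, exactly as the constraint of a *maximizing* player does. We can therefore place a hard min-max problem there.

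### B.1 A Hard Min-Max Problem

Pure-Circuit is PPAD-complete (Deligkas et al., 2022). An instance has $r$ nodes, each the output of exactly one gate. It asks for values in $\{0,1,\bot\}$ obeying two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs, at least one of which must be Boolean. If the input is Boolean, both outputs must equal it.

Define $G:\mathbb R^r\to[0,1]^r$ as follows. The output of a NOR gate with inputs $u,u'$ receives $(1-H(2a_u-\frac12))(1-H(2a_{u'}-\frac12))$. The outputs of a PURIFY gate with input $u$ receive $H(4a_u-1)$ and $H(4a_u-2)$. All partial derivatives of $G$ are at most $9$ in absolute value.

Call $a$ *consistent* if $G_v(a)=0$ implies $a_v\le\frac14$, and $G_v(a)=1$ implies $a_v\ge\frac34$. Reading these two ranges as $0$ and $1$, and the rest as $\bot$, turns a consistent vector into a solution.

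For a function $f(a,b)$ on a product of unit cubes, call a point *$\kappa$-stable* if, for every coordinate,
$$\partial_{b_j}f>\kappa\ \Rightarrow\ b_j\ge1-\kappa,\qquad\partial_{b_j}f<-\kappa\ \Rightarrow\ b_j\le\kappa,$$
and the same holds for $a$ with $-f$ in place of $f$. The next lemma is a version of the result of Bernasconi and Castiglioni (2026), and its proof follows their idea.

**Lemma 3.** *One can construct in polynomial time a $C^3$ piecewise polynomial $f$ and a number $\kappa=1/\operatorname{poly}(r)$ such that every $\kappa$-stable point yields a consistent vector.*

*Proof.* Let $I=600r$, let $J=Cr^5$ for a large constant $C$, and let $\kappa=1/(IJ)$. Use variables $a_{vi},b_{vi}\in\mathbb R^r$ for $v\in[r]$ and $|i|\le J$. Put
$$e_{vi}=b_{vi}-a_{vi},\qquad\beta_v=\frac1{8r}\sum_i\|e_{vi}\|^2,\qquad E(a)=G(a)-a,$$
and define
$$f=\sum_{v,i}\Big(G_v(\beta)\,\langle E(a_{vi}),e_{vi}\rangle+\frac i{2I}\|e_{vi}\|^2\Big).$$
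Writing $s_v=G_v(\beta)$, we have
$$\nabla_{b_{vi}}f=s_vE(a_{vi})+\mu_{vi}e_{vi},\qquad-\nabla_{a_{vi}}f=\nabla_{b_{vi}}f-s_vDE(a_{vi})^\top e_{vi},$$
where
$$\mu_{vi}=\frac iI+\Delta_v,\qquad\Delta_v=\frac1{4r}\sum_u\partial_vG_u(\beta)\sum_i\langle E(a_{ui}),e_{ui}\rangle.$$

Fix a $\kappa$-stable point. Every coordinate $e'$ of $e_{vi}$ satisfies
$$|e'|\le\kappa\quad\text{or}\quad|\mu_{vi}e'|\le11rs_v+\kappa.\tag{8}$$
Indeed, if the second bound fails, the corresponding coordinates of $\nabla_bf$ and $-\nabla_af$ have the same sign and exceed $\kappa$ in magnitude. Both variables then lie within $\kappa$ of the same endpoint.

For fixed $v$, the numbers $\mu_{vi}$ are spaced $1/I$ apart. Summing (8) over $i$ gives $\sum_i\|e_{vi}\|_1=O(r^2I\log J)$. Hence $|\Delta_v|=O(r^3\log J)\le J/I-1$. So for each $v$, at least $I$ indices have $|\mu_{vi}|\le1$.

Assume that no $a_{vi}$ is consistent. We show that $\beta$ is.

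If $s_v=0$, all but at most one index have $|\mu_{vi}|\ge1/(2I)$, and for these (8) gives $\|e_{vi}\|_\infty\le2I\kappa$. Thus $\sum_i\|e_{vi}\|^2\le2r$, and $\beta_v\le\frac14$.

If $s_v=1$, take an index with $|\mu_{vi}|\le1$. Since $a_{vi}$ is inconsistent, it has a coordinate that is below $\frac34$ where $G(a_{vi})$ equals $1$, or above $\frac14$ where $G(a_{vi})$ equals $0$. The cases are symmetric, so consider the first. If $\|e_{vi}\|_\infty\le\frac1{10}$, that coordinate of $\nabla_{b_{vi}}f$ exceeds $\frac14-\frac1{10}>\kappa$. The same coordinate of $b_{vi}$ is then at least $1-\kappa$, a contradiction. So all $I$ such indices have $\|e_{vi}\|^2>\frac1{100}$, and $\beta_v\ge\frac34$. ∎

### B.2 Proof of Theorem 2

Membership holds because the problem asks for an approximate fixed point of a Lipschitz, polynomial-time computable map of a box (Etessami and Yannakakis, 2010).

For hardness, take an End-of-Line instance. Reduce it to Pure-Circuit, and let $f(a,b)$, with $a,b\in\mathbb R^k$, be given by Lemma 3.

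From the same instance build $\phi$ as in (4), but with $W'(\rho)=4H(2\rho-1)w(\rho-R)$. This changes the gradient only for $\rho<1$, and makes $\phi$ constant for $\rho\le\frac12$. Lemma 2(2) still applies. On the box $[-2R,2R]^{3k}$, define
$$\Psi(a,p^1,\dots,p^k)=\frac1\Lambda f(a,b)+\sum_j\operatorname{dist}(a_j,[0,1])^2+\sum_j\phi(p^j),\qquad b_j=\tfrac12+p^j_1.$$
Let $L_f=\operatorname{poly}(R,r)\ge1$ bound the first two derivatives of $f$ on this range. Set
$$\iota=\Big(\frac\kappa{20kL_fR}\Big)^4,\qquad\Lambda=\frac{L_f}\iota,\qquad\delta=\frac{\iota^2}\Lambda.$$
These numbers have polynomial bit length, as does a Lipschitz constant of $V=\nabla\Psi$. The field $V$ is computable in polynomial time.

Consider a solution. For a block $\xi=a_j$ or $\xi=p^j$, let $\xi'$ be the projection of $\xi-V_\xi$. The projection inequality, tested against $0$, gives $\langle V_\xi,\xi'\rangle\le\delta\|\xi'\|$. Hence $\langle V_\xi,\xi\rangle=O(R\delta)$. On the other hand, $\langle V_\xi,\xi\rangle\ge3\|\xi\|$ whenever $\|\xi\|\ge R+1$. So every block has norm below $R+1$, the projection is inactive, and $\|\nabla\Psi\|\le\delta$.

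It follows that $\operatorname{dist}(a_j,[0,1])\le\iota$ and $\|\nabla\phi(p^j)\|\le2\iota$ for all $j$. If some $\|p^j\|>1$, Lemma 2(2) identifies a sink and we are done.

Otherwise $H(t)\ge t^4$ gives $\|p^j\|\le\frac12+\iota^{1/4}$ for all $j$. Two implications now follow, together with their mirror images.

- If $\partial_{a_j}f>\iota$, the penalty on $a_j$ has negative derivative, so $a_j<0$.
- If $\partial_{b_j}f>\iota$, then $\nabla\phi(p^j)$ has first coordinate at most $-(\iota-\iota^2)/\Lambda$ and second coordinate at most $\iota^2/\Lambda$ in magnitude. This gradient is a nonpositive multiple of $p^j$ and vanishes on the plateau. So $\|p^j\|>\frac12$, and $p^j$ is within angle $2\iota$ of the positive first axis. Thus $b_j\ge1-\iota$.

Clipping $(a,b)$ to the unit cubes moves each coordinate by at most $\iota^{1/4}$ and changes $\nabla f$ by at most $\kappa/2$. The clipped point is therefore $\kappa$-stable. By Lemma 3 it solves the Pure-Circuit instance, and hence the End-of-Line instance. ∎

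## C Traps in Uncoupled Losses

We construct games whose approximate equilibria solve a hard two-party problem, and show that a scheme without traps would solve that problem too cheaply.

### C.1 A Hard Two-Party Problem

A *dag* for a search problem is an acyclic graph of out-degree at most two whose nodes carry sets of inputs. The root carries all inputs. The set at an internal node is covered by the sets at its children. Each leaf names an answer valid on its whole set.

Let $\operatorname{wd}(\mathcal S)$ be the least $\nu$ such that $\mathcal S$ has a dag whose sets are conjunctions of at most $\nu$ literals. We use the following theorem of Garg et al. (2020).

> There is a constant $C$ with the following property. Given a search problem $\mathcal S$ on $N_0$ bits, replace each bit by an index in $[N_0^C]$ held by Alice and a string of $N_0^C$ bits held by Bob; the bit is the indexed entry of the string. Every dag for the resulting problem whose sets are combinatorial rectangles has $N_0^{\Omega(\operatorname{wd}(\mathcal S))}$ nodes.

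Our input consists of pointers $S(v),P(v)\in\{0,1\}^\ell$ for $v\in\{0,1\}^\ell$. There is an edge $v\to v'$ if $S(v)=v'\ne0$ and $P(v')=v$. One edge out of $0$ is hard-wired. An answer is a nonzero vertex of nonzero charge.

**Lemma 4.** *This problem has $\operatorname{wd}\ge2^\ell/3-2$.*

*Proof.* Suppose a dag has smaller width $\nu$. Walk down from the root, maintaining a partial injection from vertices to nonzero vertices. It contains the hard-wired edge and at most $\nu$ other pairs, and the pointers it determines satisfy the current conjunction.

At an internal node, extend the injection to determine every pointer mentioned by either child. There is room, because $3\nu+3<2^\ell-1$. One child is now satisfied. Move to it and discard unneeded pairs.

At a leaf, extend the injection so that the named vertex has both an incoming and an outgoing edge. Any completion of these pointers contradicts the leaf's answer. ∎

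### C.2 From Paths to Fixed Points

Let $X=(Y,p)$, with $Y=(y,y')\in[0,1]^{2\ell}$ and $p=p_1+\mathrm ip_2\in[-3,3]^2\subset\mathbb C$. The variable $p$ is a clock, and one turn of it traverses one edge. With $\operatorname{cl}$ denoting clipping to $[0,1]$, define
$$t=\operatorname{cl}(-2-4p_1),\qquad\psi=\operatorname{cl}(2+4p_1),\qquad\chi=\operatorname{cl}(2-8|p|),$$
$$\beta_\pm=\operatorname{cl}(\tfrac12\pm2p_2),\qquad\alpha(Z)=\operatorname{cl}(2-8\|Z\|_\infty).$$
For an edge $e=(v,v')$, put $\Gamma_e^+=(v,(1-t)v+tv')$ and $\Gamma_e^-=(tv+(1-t)v',v')$. Let
$$\alpha_\pm=\sum_e\alpha(Y-\Gamma_e^\pm),\qquad U_\pm=\sum_e\alpha(Y-\Gamma^\pm_e)(\Gamma^\pm_e-Y).$$
Each sum has at most one nonzero term. For $+$, it is the edge leaving the rounding of $y$. For $-$, it is the edge entering the rounding of $y'$.

With $\mu=\beta_+\alpha_++\beta_-\alpha_-$, define
$$V_Y=(1-\chi)(\beta_+U_++\beta_-U_-)-\big(\chi+\alpha(Y)\psi\big)Y,$$
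$$V_p=\big(1-|p|^2+\mathrm i(2\mu-1)\big)p-\alpha(Y)\psi.$$
The map $f(X)=X+V(X)/20$ is $O(1)$-Lipschitz in $\ell_\infty$. It preserves the box. Indeed, its $Y$-part is a convex combination of points of the cube, and its $p$-part has modulus at most $|p|(22-|p|^2)/20+1/20<3$.

**Lemma 5.** *There is an absolute constant $c>0$ such that, if $\|V(X)\|_\infty\le c$, then the rounding of $y$ is an answer.*

*Proof.* Let $c_1=1/200$, and take $c$ much smaller than $c_1$.

*Case 1: $\alpha(Y)\psi\ge c_1$.* Then $t=0$ and $\|Y\|_\infty<\frac14$. Every contributing $\Gamma$ is Boolean and close to $Y$, so it is $0$. Thus $V_Y=-c'Y$ with $c'\ge c_1$, which forces $\|Y\|_\infty\le\frac18$. Hence $\alpha(Y)=\alpha_+=1$ and $\alpha_-=0$.

Now $V_p$ is a fixed continuous function of $p$, and
$$\operatorname{Im}(\bar pV_p)=(2\beta_+-1)|p|^2+\psi p_2.$$
This is nonzero unless $p_2=0$. If $p_2=0$ and $p_1\ge-\frac12$, then $V_p=(1-p_1^2)p_1-\psi<0$. By compactness, $|V_p|$ is bounded below on $\{p_1\ge-\frac12\}$. For small $c$, this case cannot occur.

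*Case 2: $\alpha(Y)\psi<c_1$.* If $|p|\le\frac18$, then $\chi=\psi=1$. This forces $\|Y\|_\infty\le c$ and $\alpha(Y)\psi=1$, a contradiction. So $|p|>\frac18$, and the bound on $V_p$ gives
$$\big|1-|p|^2\big|\le0.08,\qquad\mu\in[0.46,0.54].$$
In particular $\chi=0$. If both $\beta_\pm$ are positive, then $|p_2|<\frac14$ and $|p_1|>0.9$, so $t\in\{0,1\}$ and the points $\Gamma$ are Boolean. Whether one or both $\beta_\pm$ are positive, all terms contributing to $\mu$ therefore share one point $\Gamma$.

Then $V_Y=\mu(\Gamma-Y)-\alpha(Y)\psi Y$, which gives $\|Y-\Gamma\|_\infty\le\frac18$. So every contributing $\alpha_\pm$ equals $1$. Since $0<\mu<1$, both $\beta_\pm$ are positive and $\{\alpha_+,\alpha_-\}=\{0,1\}$.

At $t=1$ we would have $\alpha_+=\alpha_-$. Hence $t=0$, $p_1>0.9$, and $\Gamma=(v,v)$ for a vertex $v$ of nonzero charge. Finally $v\ne0$, since otherwise $\alpha(Y)\psi=1$. ∎

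### C.3 From Fixed Points to Games

**Lemma 6.** *Fix $\epsilon<1/2$ and let $\ell$ be large. Alice's and Bob's inputs determine a two-action game with $O_\epsilon(\ell^2\log\ell)$ players, in which each player's payoffs depend on at most one of the two inputs. A fixed map takes every $\epsilon$-NE of this game to an answer.*

*Proof.* We describe $O(\ell^2)$ Boolean nodes, each with a rule depending on the other nodes. A node is represented by an odd group of $O_\epsilon(\log\ell)$ players, and its value is their majority action. A player earns $1$ if her action agrees with her node's rule, and $0$ otherwise.

Choose $\gamma>0$ with $\epsilon/(1-2\gamma)<\frac12$. In an $\epsilon$-NE, suppose a rule takes one value with probability at least $1-\gamma$. Each member of the group then disagrees with that value with probability at most $\epsilon/(1-2\gamma)$. By Hoeffding's inequality, the node takes that value with probability at least $1-\ell^{-3}$. We say that it *settles*.

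There are two kinds of nodes.

- **Coordinate nodes.** Rescale the box to a unit cube. Each coordinate $X_i$ is the average of $r=\lceil C\log\ell\rceil$ nodes $(i,1),\dots,(i,r)$, where $C$ is a large constant.
- **Lookup nodes.** One module computes, in successive layers, the rounding $v$ of $y$, then $S(v)$, then $P(S(v))$. Each pointer lookup takes two layers. Alice's nodes report her $O(\ell^2)$ index bits for the given address, and Bob's nodes report the $\ell$ selected bits. A second module computes the rounding $v'$ of $y'$, then $P(v')$, then $S(P(v'))$.

Let $\tilde f$ be the formula for $f$ with each sum restricted to the edge, if any, reported by the corresponding module. The rule of node $(i,j)$ is $1$ exactly when $\tilde f_i(X)\ge j/r$, where the node's own contribution to $X$ is replaced by $0$.

Fix an $\epsilon$-NE and let $\bar X=\mathbb EX$, which depends only on the mixed profile. Node values are independent. So for any fixed small $\delta>0$, a large enough $C$ ensures $\|X-\bar X\|_\infty\le\delta$ with probability $1-o(1)$.

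If $\bar y$ is within $\frac13$ of a Boolean vector, the first module settles layer by layer on the correct values. Otherwise, with probability $1-o(1)$, the vector $y$ is more than $0.3$ from every Boolean vector. In that event the true and the computed $\alpha_+$ and $U_+$ all vanish. The same reasoning applies to the second module.

A union bound over the $O(\ell^2)$ nodes now shows that, with probability $1-o(1)$, each coordinate rule evaluates $f_i$ correctly at a point within $\delta+1/r$ of $\bar X$. So there is an absolute constant $C'$ such that node $(i,j)$ settles on $1$ if $j/r<f_i(\bar X)-C'\delta$, and on $0$ if $j/r>f_i(\bar X)+C'\delta$. Averaging over $j$ gives
$$\|\bar X-f(\bar X)\|_\infty\le C'\delta+o(1).$$
For small $\delta$, Lemma 5 shows that the rounding of $\bar y$ is an answer. ∎

### C.4 Proof of Theorem 3

Take $\ell=\lceil n^{0.4}\rceil$ and pad the games of Lemma 6 with dummy players. Alice and Bob can simulate the players' protocols. Suppose, for contradiction, that in every game each state whose successor fails to lower the potential is an $\epsilon$-NE.

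For each state $s$, form a protocol tree $\mathcal T_s$ that runs the protocol of $s$ and then the protocol of its successor $s'$. Every node of this tree carries a rectangle, and every leaf determines both potentials.

- If the potential did not decrease, label the leaf with the answer decoded from the profile of $s$.
- If it decreased, link the leaf to the node of $\mathcal T_{s'}$ reached by the transcript just produced for $s'$. That node's rectangle contains the leaf's.

Potentials strictly decrease along links, so there are no cycles. Starting from the root of any $\mathcal T_s$, we obtain a rectangle dag with at most $2^{3B+1}$ nodes. Lemma 4 and the lifting theorem give $B=\Omega(2^\ell)$, which exceeds $2^{n^{1/3}}$ for large $n$. ∎

### C.5 Proof of Corollary 1

Let $\delta=2^{-B}$ and $L=n2^B$. Take as states a grid of spacing $2^{-CB}$ in the ball of radius $\varrho+1$, for a large constant $C$. At a state $z$, each player broadcasts her term, its gradient and its Hessian to precision $2^{-CB}$. The potential is the sum of the reported values.

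If $\|z\|\ge\varrho$, the successor is $0$, which lowers the potential. Otherwise the successor is the grid point within distance $\delta/L$ that minimizes the reported quadratic Taylor model.

If $z$ is not a $\delta$-minimum, a step of length $\delta/L$ along the negative gradient, or along a suitably signed negative eigenvector, lowers the true quadratic model by at least $\delta^3/(2L^2)$. The Taylor remainder is at most $\delta^3/(6L^2)$. For large $C$, the remaining decrease exceeds all rounding errors, so the potential drops.

This is an uncoupled descent scheme of cost $O(nB^3)\le2^{n^{1/3}}$. The state supplied by Theorem 3 is therefore a $\delta$-minimum that is not an $\epsilon$-NE. ∎
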